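# Evolving networks and recurrent transitions between homogeneous and heterogeneous topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks whose nodes gain and lose edges according to their degrees are usually analysed on the assumption that the degree distribution becomes stationary. We determine how far this can be trusted near the critical rule of Johnson, Marro and Torres, for large stationary mean degree $K$ and in the limit of many nodes. If the attachment and detachment weights at degree $k$ are changed by at most $\eta k/K$, with $\eta\le K/5$, a network of mean degree $K$ relaxes to within Wasserstein distance $10\eta K$ of a fixed degree distribution. For a large constant $\eta$, however, we construct nondecreasing weights under which a nearly regular network alternates indefinitely between the homogeneous and heterogeneous phases. Its order parameter repeatedly comes within any prescribed distance of both 0 and 1, while its mean degree follows the usual pruning curve. Both results hold for the stochastic network itself, with its degree-degree correlations.

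## 1. Introduction

Since the work of Barabási and Albert [2], a standard way to explain the shape of a network has been to propose a microscopic rule and compute the state to which it leads. Johnson, Marro and Torres [1], extending their study of rewiring [3], did this for brain development. In their model nodes gain and lose edges with probabilities that are arbitrary functions of their own degree and of the mean degree. Assuming that a stationary state is reached, they find a homogeneous and a heterogeneous phase, separated by a critical regime. Coupling the model to neural activity was later found to give coexistence of phases [4].

It is natural to try to remove the assumption of stationarity, at least for increasing probabilities. Degree distributions can oscillate when the nodes carry their own dynamics, such as an epidemic [5], but here they carry none. Nonlinear diffusions can have periodic laws [6], but here the form of the interaction is dictated by normalization. Pego and Velázquez [7] proved Hopf bifurcations in a related model of cluster growth, after adding a reaction that shatters the largest clusters, whereas degrees change only one step at a time. Moreover, convergence is known for Fokker–Planck equations whose mean is held fixed by a uniform force [8], and for suitably contracting mean-field birth and death processes [10].

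We show that the assumption cannot be removed, and find the order of magnitude of the smallest change to the critical rule that makes the phases alternate. We first prove a stability estimate, by refining the usual Wasserstein contraction argument. We then compute the effect of correlations near the critical rule. Finally, we use it to make hubs accumulate slowly and collapse all together. The picture of slow build-up and sudden discharge comes from the chemical oscillators discussed in [7], and the reduction to two moving peaks is in the spirit of [9].

## 2. Basic considerations

Take a simple undirected network with $N$ nodes, degrees $k_i$, degree distribution $p_k$ and mean degree $\kappa=\langle k\rangle$. Brackets denote averages over nodes. We run the model of [1] in continuous time:

- Node $i$ sends an edge to a uniformly chosen node at rate $u(\kappa)\pi(k_i)/\langle\pi\rangle$. Attempts that would create a loop or a double edge are discarded.
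- Node $i$ loses a uniformly chosen one of its edges at rate $d(\kappa)\sigma(k_i)/\langle\sigma\rangle$.

For an even integer $K$ we take
$$u(\kappa)=(K-\kappa/2)_+,\qquad d(\kappa)=\kappa/2 .$$
Up to the unit of time, this is the linear choice of [1] with $\kappa_{\max}=2K$. The order parameter is $m=\exp(-\mathrm{Var}(k)/\kappa^2)$. It is near 1 in the homogeneous phase and near 0 in the heterogeneous one.

At $\kappa=K$, the critical rule in figure 2 of [1] is $\sigma\propto k$, $\pi\propto k-K/2$. We replace the negative values of $\pi$ by zero. Nonnegative weights, independent of $N$, will be called *$\eta$-critical* if
$$|\pi(k)-(k-K/2)_+|\le\eta k/K,\qquad|\sigma(k)-k|\le\eta k/K\qquad\text{for all }k.$$

Initial networks are always assumed to have maximum degree at most $\ln N$. "With high probability" means with probability tending to one as $N\to\infty$, with the rules and the time horizon $T$ fixed. The Wasserstein distance is $W(p,p')=\sum_k|\sum_{j>k}(p_j-p'_j)|$.

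**Theorem 1.** *For every sufficiently large even $K$ there is a distribution $p^*$ with the following property. Let the rules be $\eta$-critical with $\eta\le K/5$, and let $\kappa(0)=K$. For every $T$, with high probability,*
$$W(p(t),p^*)\le2Ke^{-t/K}+10\eta K+o(1)\qquad\text{for all }t\le T .$$
*As $K\to\infty$, the law of $k/K$ under $p^*$ converges, with its moments, to the density $2e^{1-2x}$ on $x>1/2$.*

**Theorem 2.** *For every $\mu\in(0,1/2)$ there are positive constants $\eta,L,\theta_0$ such that, for every sufficiently large even $K$, some nondecreasing $\eta$-critical rules have the following property. Suppose that initially $K\le\kappa\le2K$ and $\mathrm{Var}(k)\le\theta_0K^2$. For every $T$, with high probability, every interval of length $LK$ in $[0,T]$ contains a time with $m>1-\mu$ and a time with $m<\mu$.*

The rules in Theorem 2 do not depend on $T$, so the number of alternations is unbounded.

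The order $k/K$ of the perturbation is optimal. The limiting density in Theorem 1 has mean absolute deviation $1/e$. Thus for $\eta\le1/100$ and $t\ge6K$ we have $\langle|k-K|\rangle\ge K/4$, which keeps $m$ below $0.95$.

We first dispose of finite-size fluctuations. Let $\eta\le K/5$ and $K\le\kappa(0)\le2K$. While $0.99K\le\kappa\le3K$ we have $\langle\pi\rangle\ge K/4$, so node $i$ gains edges at rate at most a constant times $1+k_i$. Comparison with a linear birth process and a union bound show that, with high probability, no degree exceeds $(\ln N)^2$. Discarded attempts then change the rates of each node by $N^{-1+o(1)}$.

Events occur at total rate $O(N)$. Consider an observable that changes by at most $N^{-1+o(1)}$ at each event, such as $\kappa$, $\mathrm{Var}(k)$ or any $p_k$. By Doob's inequality, its martingale part stays below $N^{-1/3}$, except with probability $N^{-1/3+o(1)}$. The drift of $\kappa$ is $2(u-d)$, up to discarded attempts. Hence $\kappa$ never leaves the range above, and
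$$\kappa(t)=K+(\kappa(0)-K)e^{-2t}+O(N^{-1/4}).\tag{1}$$
This is the pruning curve of [1].

From now on we work on the event that these bounds hold, including the martingale bound for one further observable introduced in section 4. The remaining arguments are pathwise.

## 3. The critical point

For $0\le\lambda<1$, consider the birth and death chain with birth rates $b_k=K/2+\lambda(k-K/2)_+$ and death rates $k$. Put $\lambda=1-2c/K$, with $c>0$ fixed. Its stationary law satisfies
$$(k+1)p_{k+1}=kp_k\Big[1-\frac{2c}K\Big(1-\frac K{2k}\Big)\Big],\qquad k\ge K/2,$$
and $p_{K/2-j}\le p_{K/2}\,e^{-j(j-1)/K}$. So the mass below $K/2$ is $O(K^{-1/2})$. The law of $k/K$ converges, with uniformly exponential tails, to the density proportional to $x^{c-1}e^{-2cx}$ on $x>1/2$.

The mean of this density is strictly decreasing in $c$, because $xe^{-2x}$ decreases on $x>1/2$. It equals 1 at $c=1$. By continuity, the chain has mean exactly $K$ for some
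$$\lambda^*=1-(2+o(1))/K .$$
Let $p^*$ and $b^*_k$ be the corresponding law and birth rates.

For the network, put $\lambda_t=u/\langle\pi\rangle$, which is less than 2, and $\Delta_k=\sum_{j>k}(p_j-p_j^*)$, with $\Delta_{-1}=0$. Every edge is removed at a rate within $3\eta/K$ of 1. Subtracting its martingale part from each $\Delta_k$, we obtain
$$\dot\Delta_k=b_k^*(\Delta_{k-1}-\Delta_k)-(k+1)(\Delta_k-\Delta_{k+1})+(\lambda_t-\lambda^*)(k-K/2)_+\,p_k+r_k,$$
where $\sum_k|r_k|\le5\eta+o(1)$ as $N\to\infty$.

The linear part has nonnegative off-diagonal entries. Its column sums are $b^*_{k+1}-b^*_k-1\le-1/K$. Let $A_+$ and $A_-$ be the sums of the positive and negative parts of the $\Delta_k$. The term containing $\lambda_t-\lambda^*$ has the same sign for every $k$. Therefore
$$\dot A_+\le-A_+/K+5\eta+o(1)\qquad\text{when }\lambda_t\le\lambda^*,$$
and the same inequality holds for $A_-$ when $\lambda_t\ge\lambda^*$.

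Now $A_+-A_-$ is $\kappa-K$ minus its martingale part. By (1), both it and its derivative are $o(1)$. Thus, whatever the sign of $\lambda_t-\lambda^*$, the sum $A=A_++A_-$ obeys $\dot A\le-A/K+10\eta+o(1)$. Since $A(0)\le2K$ and $A=W(p,p^*)+o(1)$, Theorem 1 follows. ∎

## 4. Correlations

We now define the rules for Theorem 2. Write $x=k/K$ and $y=x-1$, and fix $X\ge100$. Choose a smooth function $g(y)$, with $0\le g\le X$, such that

- $g=X$ for $y\le-1/4$ and for $y\ge2$;
- $g=0$ on $[-1/8,1/4]$, and $g=2y-1$ on $[3/4,5/4]$;
- $g<y$ on $(0,1)$, and $g\ge2y-1$ on $[1,2]$.

Choose a smooth function $h(y)$, with $g\le h\le400X^2$, such that

- $h=g$ for $y\le1/4$;
- $h=400X^2$ on $[1,0.99X]$, and $h=X$ for $y\ge0.995X$;
- $h$ is nonincreasing on $[1,\infty)$.

For small $\varepsilon>0$, put $f=(g-y)/\varepsilon$ and $\phi=(2g-h)/\varepsilon$. The rules are
$$\sigma(k)=k-2x\phi(y),\qquad\pi(k)=[\pi^0(k)]_+,\qquad\pi^0(k)=k-K/2-x\phi(y)+f(y).\tag{2}$$

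In this section $C$ and $O(\cdot)$ may depend on $X$ and $\varepsilon$, but not on $K$, $T$ or $N$. The constant $C_X$ depends only on $X$.

Both $\sigma$ and $\pi^0$ have slope $1+O(1/K)$. For large $K$ the rules are therefore nondecreasing. They are also $\eta$-critical with $\eta$ independent of $K$, since the perturbations are $O(1+x)$, that of $\sigma$ is $O(x)$, and $\pi$ vanishes for $x\le1/4$.

Here and in section 5 we measure time in units of $\varepsilon K$, with horizon $T'$. Define
$$\ell=\langle g\rangle,\qquad H=\langle h\rangle,\qquad b(t,y)=g(y)-\ell-(1+H)y,$$
$$\mathcal G\varphi=\partial_t\varphi+b\varphi'+\varepsilon x\varphi''.$$
Note that $0\le\ell\le H$. Let $\tau$ be the first time at which $\ell>1$.

Put $\nu=1+x$. For a function $\varphi(t,y)$, Lipschitz in $t$, let $\|\varphi\|$ be the supremum over $y\ge-1$ and $t$ of
$$\max\{|\varphi|/\nu^2,\ |\partial_t\varphi|/\nu^2,\ |\varphi'|/\nu,\ |\varphi''|,\ |\varphi'''|\}.$$

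**Lemma 1.** *For all small $\varepsilon$ there is $\theta_1>0$ such that the following holds for large $K$, with high probability. Suppose that $|\kappa-K|\le K^{-2}$ and $\langle y^2\rangle\le\theta_1$ at some time, taken as the origin. Then, up to time $\min(\tau,T')$, we have $|\langle y\rangle|\le\varepsilon$, $\langle y^2\rangle\le2X^2$, and*
$$\Big|\langle\varphi\rangle_t-\langle\varphi\rangle_s-\int_s^t\langle\mathcal G\varphi\rangle\Big|\le e^{-10/\varepsilon}\|\varphi\|\qquad(0\le t-s\le1),\tag{3}$$
*simultaneously for all $\varphi$.*

*Proof.* By (1), $|\kappa-K|\le1/K$ throughout. For now, stop also if $\langle y^2\rangle$ exceeds $2X^2$. Let $\mathcal L$ be the generator in the original time unit. We omit terms that vanish as $N\to\infty$.

*Rates.* Define
$$\phi^*=\langle x\phi\rangle,\qquad q_i=\frac{\pi_i^0}{\langle\pi^0\rangle},\qquad e_i=\frac{u(\pi_i-\pi_i^0)}{\langle\pi\rangle},\qquad J=\langle e\rangle,\qquad\beta_i=e_i-Jq_i.$$
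The last three quantities record the effect of taking the positive part in (2). We have $0\le e_i\le K$, and $e_i=0$ unless $x_i\le1/2+O(1/K)$. Also $q_i=2x_i-1+O(\nu_i/K)$.

Node $i$ sends edges at rate $a_i=uq_i+\beta_i$. Since $\langle\pi^0\rangle=K/2-\phi^*+\langle f\rangle+O(1/K)$, its total gain rate is
$$G_i=u+a_i=k_i-x_i\phi_i+f_i+(2x_i-1)(\phi^*-\langle f\rangle)+\beta_i+O(\nu_i/K).$$

The edge $ij$ is removed at rate $1+(2\phi^*-\phi_i-\phi_j)/K+O(K^{-2})$. The loss rate of $i$ thus depends on its neighbours. Put
$$S_i=\frac1K\sum_{j\sim i}\phi_j,\qquad R_i=S_i-\phi^*-y_i\langle\phi\rangle,$$
so that $|R_i|\le C\nu_i$. The total loss rate is
$$D_i=k_i-x_i\phi_i+(2x_i-1)\phi^*-y_i\langle\phi\rangle-R_i+O(\nu_i/K).$$
Using $\phi-2f=(2y-h)/\varepsilon$, we find
$$G_i-D_i=b(t,y_i)/\varepsilon+R_i+\beta_i+O(\nu_i/K),\qquad G_i+D_i=2k_i+\beta_i+O(\nu_i).\tag{4}$$

*Neighbours.* We show that $R_i$ is small. (Neglecting correlations would give $S_i=x_i\phi^*$, and change (4) at leading order.) Put $E_i=((1+J)\nu_i+e_i)/K$. There are four contributions to $\mathcal LR_i$.

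1. The edge $ij$ is created at rate $(a_i+a_j)/N$, and $a_j/K=x_j-1/2+O(E_j)$. New edges therefore contribute $\phi^*+y_i\langle\phi\rangle+O(E_i)$ to $\mathcal LS_i$.
2. Removal of edges at $i$ contributes $-S_i+O(\nu_i/K)$.
3. For an existing neighbour $j$, the value $\phi_j$ can change only when $y_j$ lies in a bounded interval on which $e_j=0$. There its drift is $O((1+J)/K)$, by (4). The total contribution is $O(E_i)$.
4. By (4), the drifts of $\phi^*$ and $\langle\phi\rangle$ are $O((1+J)/K)$, and that of $y_i$ is $O(E_i)$.

Hence $\mathcal LR_i=-R_i+O(E_i)$.

Events at $i$ have rate $O(K\nu_i)$ and change $R_i$ by $O(1/K)$. The events in item 3 have rate $O(K^2\nu_i)$ and change it by $O(K^{-2})$. Consequently
$$\mathcal LR_i^2\le-R_i^2+CE_i^2+C\nu_i/K.$$
Since $e_i,J\le K$, we have $\langle E^2\rangle\le C(1+J)/K$.

Each event changes $\langle R^2\rangle$ by $N^{-1+o(1)}$, so the martingale bound of section 2 applies to it. Integrating in the new time unit, and using $\langle R^2\rangle\le C$, gives
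$$\int_s^t\langle R^2\rangle\le\frac CK\Big(1+\int_s^tJ\Big),\qquad t-s\le1 .$$

Taylor expansion, (4) and the Cauchy–Schwarz inequality now yield
$$\langle\varphi\rangle_t-\langle\varphi\rangle_s-\int_s^t\langle\mathcal G\varphi\rangle=\varepsilon\int_s^t\langle\beta\varphi'\rangle+O(K^{-1/2})\|\varphi\|\Big(1+\int_s^tJ\Big).\tag{5}$$
The martingale term here is a sum of Stieltjes integrals against the martingale parts of the $p_k$, with $k\le(\ln N)^2+1$. Integration by parts bounds it by $o(1)\|\varphi\|$. So (5) holds for all $\varphi$ at once, including those chosen after seeing the trajectory.

*Low degrees.* It remains to bound $J$. Take $\psi=\exp[-48(x-1/2)/\varepsilon]$. For large $K$, we have $\psi\ge3/4$ wherever $e>0$, and $q\psi\le1/4$ everywhere. Thus $\varepsilon\langle\beta\psi'\rangle\le-24J$.

Next, $\mathcal G\psi=48\varepsilon^{-1}(48x-b)\psi$. For $x\le3/4$ and $t<\tau$ we have $b\ge99$, so $\mathcal G\psi\le-\psi$. For $x\ge3/4$ we have $\mathcal G\psi+\psi\le C_X\varepsilon^{-1}x\psi\le e^{-11/\varepsilon}$. Applying (5) to $e^{t-s}\psi$, with $K$ large, gives
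$$e^{t-s}\langle\psi\rangle_t+23\int_s^tJ\le\langle\psi\rangle_s+3e^{-11/\varepsilon}.$$

Choose $\theta_1<1$ so small that $\langle\psi\rangle_0\le e^{-11/\varepsilon}$, by Chebyshev's inequality. Induction gives $\langle\psi\rangle\le2e^{-11/\varepsilon}$ at integer times. It follows that $\int J\le e^{-11/\varepsilon}$ on every interval of length at most one. Since $|\langle\beta\varphi'\rangle|\le C_XJ\|\varphi\|$, (5) implies (3).

*Second moment.* Applying (3) to $e^{c(t-s)}\varphi$ on successive unit intervals gives a Gronwall inequality. If $\langle\mathcal G\varphi\rangle\le a-c\langle\varphi\rangle$ on $[s,t]$, with $a\ge0$ and $0<c\le1$, then
$$\langle\varphi\rangle_t\le e^{-c(t-s)}\langle\varphi\rangle_s+(a+C_0\|\varphi\|e^{-10/\varepsilon})/c,\tag{6}$$
where $C_0$ is an absolute constant. From $2yg\le y^2+g^2$ we get
$$\langle\mathcal Gy^2\rangle\le\langle g^2\rangle-\langle y^2\rangle+5\varepsilon.\tag{7}$$
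By (6), $\langle y^2\rangle\le X^2+1$, so the extra stopping never occurs. ∎

## 5. Recurrent phase transitions

When $H$ is small, the drift $b$ has stable zeros near $y=0$ and $y=X$, and an unstable one near $y=1$. Fluctuations slowly carry nodes from the first well to the second, where they become hubs. Each new hub raises $H$ and so lowers the degrees of all the hubs. Once they reach the region where $h$ is large, this displacement reinforces itself and they fall back together.

To prove this, call a family of probability measures on $[-1,\infty)$, indexed by $[0,T']$, an *$\varepsilon$-path* if it satisfies the conclusions of Lemma 1. Put $L_0=3e^{9/\varepsilon}$.

**Lemma 2.** *Fix $\theta>0$, sufficiently small in terms of $X$. For all small $\varepsilon$, suppose an $\varepsilon$-path has $\langle y^2\rangle\le\theta$ at a time $t_0<\tau$, with $t_0+L_0\le T'$. Then there are times $t_0+1<t'<t''<\min(\tau,t_0+L_0)$ such that*
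$$\langle y^2\rangle_{t'}\ge X/500,\qquad\langle y^2\rangle_{t''}\le\theta .$$

*Proof.* Suppose the statement fails along a sequence of paths with $\varepsilon\to0$. In this proof constants are independent of $\varepsilon$, and $o(1)$ refers to this limit.

Let $t'$ and $t_1$ be the first times from $t_0$ onwards at which $H\ge1/400$ and $H\ge1/50$, respectively. Before $t_1$ we have $0\le\ell\le H<1/50$. So $\tau$ does not precede $t_1$, and
$$b\ge|y|-0.02\ \text{ on }[-1,0],\qquad b\le g-y<0\ \text{ on }(0,1),\qquad b\ge0.009\ \text{ on }[1.05,2].\tag{8}$$

*Step 1: hubs accumulate.* Let $\Phi$ be the normal distribution function with mean 3 and variance $\varepsilon$. Then
$$\mathcal G\Phi=[(1+y)(3-y)+b]\,\Phi'.$$
Before $t_1$, the bracket is at least $3+y-y^2-0.06>1/2$ on $[-1,2]$, and at least $X-54>1/2$ on $[2,8]$. For $y\ge8$ we have $|\mathcal G\Phi|\le e^{-12/\varepsilon}$.

By Markov's inequality, at least $3/4$ of the mass lies in $[-1,7]$, where $\Phi'\ge e^{-8/\varepsilon}$. Since $\|\Phi\|=O(\varepsilon^{-3/2})$, (3) gives
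$$\langle\Phi\rangle_t-\langle\Phi\rangle_s\ge e^{-9/\varepsilon}(t-s)-\varepsilon,\qquad t_0\le s\le t\le t_1.\tag{9}$$
As $0\le\Phi\le1$, it follows that $t_1\le t_0+2e^{9/\varepsilon}$.

*Step 2: they accumulate slowly.* Let $\Lambda(z)=1/(1+e^{-z})$ and
$$B(y)=\Lambda\Big(\frac{y-1/16}{\sqrt\varepsilon}\Big)+\Lambda\Big(\frac{-y-1/16}{\sqrt\varepsilon}\Big).$$
By (8) and $|\Lambda''|\le\Lambda'$, applying $\mathcal G$ to either term gives a negative result within $1/32$ of that term's midpoint. Elsewhere the result is exponentially small in $\varepsilon^{-1/2}$. Thus $\mathcal GB\le\varepsilon^3$ before $t_1$.

Chebyshev's inequality gives $\langle B\rangle_{t_0}\le2048\,\theta+o(1)$. Moreover $h\le800X^2B$. If $\theta$ is small in terms of $X$, (3) therefore gives $t'\ge t_0+\varepsilon^{-2}$.

*Step 3: little mass stays near the unstable point.* On $[3/4,5/4]$ we have $b=(1-H)y-1-\ell$. Solve $\dot z=(1-H)z-1-\ell$ backwards from $z(t_1)=1$. The solution stays in $[1,51/49]$.

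Put $\zeta=y-z(t)$, $\omega=(1/64-\zeta^2)_+$ and $V=\omega^4$. Then
$$\mathcal GV=-8\varepsilon x\omega^3+\zeta^2\omega^2[48\varepsilon x-8(1-H)\omega]\le-\varepsilon V+O(\varepsilon^3).$$
By (6), $\langle V\rangle=o(1)$ uniformly on $[t_0+\varepsilon^{-3/2},t_1]$. The same is true of the mass in $[0.95,1.05]$, where $V$ is bounded away from zero.

*Step 4: the distribution has two peaks.* Move the origin of time to $t'$ or to $t_1$. The second moments are bounded, and (3) gives asymptotic equicontinuity in time. A subsequence therefore converges weakly, locally uniformly in time, to a continuous solution of
$$\partial_tp+\partial_y(bp)=0,\qquad\langle y\rangle=0.$$
By Step 2, it is defined from time $-\infty$ up to the limit of the shifted $\tau$. Since $b$ is Lipschitz in $y$, this solution is transported by the flow $\dot y=b(t,y)$ [11, section 8.1].

By Step 3, the limit has no mass in $(0.95,1.05)$ at negative times. By (8), points to the left of this interval enter $[-1/8,1/4]$ in bounded time, and points to its right enter $[2,\infty)$ in bounded time. At negative times both regions are invariant, and $\partial_yb\le-1$ in both. Starting arbitrarily far in the past, and using the bound on second moments, we conclude that the limit consists of at most two atoms.

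One atom lies in $[-1/8,1/4]$, where $g=h=0$. Call the mass of the other $w$ and its position $Y(t)$. At negative times $\dot Y=X-\ell-(1+H)Y$, and $Y$ is bounded. If $\bar H$ bounds $H$ at these times, then
$$(1-2\bar H)X\le\frac{X-\bar H}{1+\bar H}\le Y\le X.\tag{10}$$

At $t'$, the limit has $H=1/400$, and we may take $\bar H=1/400$. So $Y\ge0.995X$, $h(Y)=X$ and $w=1/(400X)$. Since $wY^2>X/500$, this gives the first inequality of the lemma along the subsequence.

*Step 5: the hubs collapse.* Take a further subsequence converging around $t_1$. At either time, $\langle\Phi\rangle$ converges to the mass of the upper atom. By (9), that mass cannot be smaller at $t_1$ than at $t'$. At $t_1$ we also have $wh(Y)=1/50$ and $h(Y)\ge X$. Hence
$$\frac1{400X}\le w\le\frac1{50X}.$$

The limit continues to have two atoms at positive times. Its mean is zero, so the lower atom is at $-wY/(1-w)$. This lies in $[-1/8,0]$ as long as $0\le Y\le X$. Consequently
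$$\dot Y=(1-w)g(Y)-Y-wh(Y)Y.$$
The right-hand side is negative on the whole of $(0,Y(0)]$:

- For $0.99X\le Y\le Y(0)$, monotonicity of $h$ gives $wh(Y)\ge1/50$, and $1.02\times0.99X>X$.
- For $1\le Y\le0.99X$, we have $wh(Y)\ge X$.
- For $0<Y<1$, we have $g(Y)<Y$.

Thus $Y$ decreases to zero. Throughout, $\ell=wg(Y)\le1/50$, so the shifted $\tau$ cannot have a finite limit.

After a finite time both atoms lie where $g=0$. By (6) and (7), after a further finite time the paths of the subsequence satisfy $\langle y^2\rangle\le\theta$, once $\varepsilon$ is small. This provides $t''$ and contradicts our supposition. ∎

## 6. Synaptic pruning

It remains to include the initial fall of the mean degree. We return to the original time unit and use the rules (2).

By (1), $\kappa\ge K-o(1)$, so $u/\langle\pi\rangle\le1+C/K$. The gain rate $G$ is therefore a Lipschitz function of $k$, with constant $1+C/K$. The loss rate is $D_i=k_i(1+O(1/K))$. Hence
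$$\mathcal L\,\mathrm{Var}(k)=2\,\mathrm{Cov}(k,G-D)+\langle G+D\rangle+o(1)\le\frac CK\big(\mathrm{Var}(k)+K^2\big).$$
At time $2\ln K$ we thus have $|\kappa-K|\le K^{-2}$ and $\langle y^2\rangle\le\theta_0+O(K^{-1}\ln K)$.

Given $\mu$, choose the constants in this order:

1. $X\ge100$ with $e^{-X/600}<\mu$;
2. $\theta\le\mu/2$, as required by Lemma 2;
3. $\varepsilon$, small enough for both lemmas;
4. $\theta_0=\min(\theta,\theta_1)/2$.

For large $K$, Lemma 1 applies from time $2\ln K$. Lemma 2 can then be applied repeatedly, with each $t''$ serving as the next $t_0$. In particular, $\tau$ is never reached during these cycles.

Each cycle lasts between $\varepsilon K$ and $\varepsilon KL_0$ in original time. Since $-\ln m=\langle y^2\rangle+O(1/K)$, it contains a time with $m<\mu$ and a time with $m>1-\mu$. Put $L=3\varepsilon L_0$ and run the argument up to time $T+LK$. Every interval of length $LK$ in $[0,T]$ then contains a complete cycle. This proves Theorem 2. ∎

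## 7. Discussion

For large mean degree, we have located the scale on which the stationary description of [1] fails near its critical rule:

**i)** changing the weights by a small multiple of $k/K$ leaves the late degree distribution close to a single law, which is asymptotically a shifted exponential; and

**ii)** changing them by a large constant multiple of $k/K$, while keeping them nondecreasing, can make the order parameter cross almost its entire range again and again.

The second behaviour arises from the initial condition used in [1], a regular network of degree $\kappa_{\max}$. The mean degree still follows (1), so even a perfect fit to the pruning curve does not show that the topology has settled.

We have proved recurrence rather than exact periodicity, and the limit $N\to\infty$ is taken before the limit of long times. The rules are designed, and the proof requires a very large $K$, so we make no claim about real nervous systems. We leave open whether the phases can alternate with exactly random pruning and increasing attachment, or with pure power-law weights.
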